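# Optimal Space and Reservoir Size for Large Very Dense Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the detection of a subgraph with $\Omega(\sqrt n)$ nodes and constant edge density in a stream of edges. Mathieu and de Rougemont showed that a Reservoir of $O(\sqrt n\log n)$ uniform edges distinguishes every graph with $O(n\log n)$ edges that has such a subgraph from a random power-law graph. We show that $O(\log n)$ *bits* suffice for any constant error, and that this is optimal. The algorithm does not need the negative instances to be random: on every graph with the power-law degree sequence, it estimates the density of the densest subgraph of the given size. For algorithms that only see a Reservoir, we show that the optimal size is $\Theta(n^{1/3}\log n)$, attained by looking for a path with three edges. The estimation algorithm extends to arbitrary degree sequences and to reconstruction.

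## 1 Introduction

A community of $\sqrt n$ nodes in a sparse social graph has few of the nodes but many of the edges. How much must one remember from a single pass over the edges to notice it? We answer this question in the model of Mathieu and de Rougemont [MR], both for general algorithms and for algorithms that sample edges uniformly.

**Large very dense subgraphs.** Graphs are simple and have $n$ nodes. We write $d_v$ for the degree of $v$ and $e(S)$ for the number of edges inside $S$. Fix $0<\gamma\le1$ and $\delta>0$.

**Definition 1.** A set $S$ is a *$\gamma$-clique* if $e(S)\ge\gamma\binom{|S|}2$. A graph is *positive* if it has a $\gamma$-clique with more than $\delta\sqrt n$ nodes. For an integer $s$, let
$$\rho_s(G)=\max_{|S|\le s}\frac{2e(S)}{s^2}.$$

Unless stated otherwise, $s=\lfloor\delta\sqrt n\rfloor+1$. By averaging, a positive graph has a $\gamma$-clique with exactly $s$ nodes, so $\rho_s\ge\gamma(1-1/s)$.

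**Power-law graphs.** A *Zipf graph* has $\lfloor cn/i^2\rfloor$ nodes of degree $i$, where $c\to6/\pi^2$, up to a correction at degree 1 for the total and the parity. Such graphs exist [MR]. We reserve $m$ for their number of edges. Summing over $i$ gives, for large $n$,
$$m\sim\tfrac c4\,n\ln n,\qquad \max_v d_v\le\sqrt n,\qquad F_2:=\sum_v d_v^2\le n^{3/2}.\tag{1}$$
Let $\mu$ be the uniform distribution on Zipf graphs, that is, the configuration model conditioned on being simple.

**One-sided stochastic algorithms.** Following [MR], an algorithm has error $\eta$ if it accepts every positive graph with $m$ edges, and rejects a graph drawn from $\mu$, each with probability at least $1-\eta$. The names of the nodes and the order of the edges are arbitrary, but independent of the algorithm's coins.

A *Reservoir* of size $k$ is a uniform set of $k$ edges. The main theorem of [MR] obtains error $o(1)$ by looking for a large component in a Reservoir of size $O(\sqrt n\log n)$.

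**Results on space.** We reduce the space to $O(\log n\cdot\log(1/\eta))$ bits (Theorem 2). Hence any $\omega(\log n)$ bits give error $o(1)$. The algorithm accepts every positive graph, whatever its number of edges, and rejects *every* Zipf graph with $\rho_s\le\gamma-\varepsilon$. For $\gamma<1$ and $\delta\le1/4$, we show that $\Omega(\log n)$ bits are necessary even for the one-sided stochastic guarantee (Theorem 4).

The upper bound comes from a result for all graphs and all sizes $s\ge\log^3n$. Let
$$\kappa_s(G)=\frac1{s^3}\sum_v d_v\min(d_v,s)\ \le\ \min\Big(\frac{2|E|}{s^2},\frac{F_2}{s^3}\Big).$$
On graphs with $\kappa_s\le K$, the space needed to estimate $\rho_s$ is $K$ up to logarithmic factors (Theorem 1 and Proposition 1). A nearly densest set can also be output, for any density (Theorem 5). The reconstruction in [MR] is for a clique planted in a random graph.

**Results on the Reservoir.** A Reservoir reveals the dense subgraph long before a giant component appears. For $\delta\le1/4$, error $o(1)$ is achievable if and only if $k/(n^{1/3}\log n)\to\infty$. For constant error, we determine the optimal size up to an absolute constant factor, including its dependence on $\gamma$, $\delta$ and $\eta$ (Theorem 3).

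**Plan of the paper.** Section 2 reviews earlier work and tools, and Section 3 studies Zipf graphs. Section 4 gives the logarithmic-space algorithm and Section 5 treats Reservoirs. Section 6 proves the space lower bounds. Sections 7 and 8 cover reconstruction and sliding windows.

## 2 Preliminaries

Throughout, $n$ is large and *almost surely* means with probability $1-o(1)$. Space includes all stored random bits. We write $d_{TV}$ for total variation distance.

### 2.1 Dense subgraphs in streams and samples

Approximating $\max_S e(S)/|S|$ in one pass takes $\tilde\Theta(n)$ space [BKV, MTVV, EHW]; see [LNSW] for the logarithmic factors. Memory lower bounds for other planted problems appear in [GHPS].

The closest streaming results concern exact cliques. Following [HSSW], Braverman et al. [BLSVY] separate clique number at least $s$ from polylogarithmic clique number in space $\tilde\Theta(|E|/s^2)$. For $\gamma=1$, this already gives polylogarithmic space in our regime. Theorem 1 handles all densities and replaces $|E|/s^2$ by $\kappa_s$. On Zipf graphs the first quantity has order $\log n$ and the second is bounded, which is what allows a constant number of memory words.

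Estimating densities from a node sample goes back to Goldreich, Goldwasser and Ron [GGR]. Sharp bounds for cliques and near-cliques are due to Blais and Seth [BS] and Seth [Se]. Our Lemma 8 is a result of this kind. Its proof combines the block replacement of [GGR] with the union bound over fingerprints of [BS].

For edge samples, Fei [Fe] shows that $\Theta(N^{2/3})$ samples are necessary and sufficient to test, under an arbitrary distribution on pairs of $N$ nodes, the property of being a clique or of excluding a given three-edge tree. With $N=\sqrt n$ this is the exponent of Theorem 3. Our problem differs in that the dense subgraph is hidden in a larger graph, and the lower bound must hold against the fixed distribution $\mu$.

### 2.2 Sketches

Let $J=\lceil\log_2n\rceil$, and identify names with elements of the field $\mathbb F_{2^J}$. A random polynomial of degree less than $h$ gives $h$-wise independent uniform values and takes $hJ$ bits. Consider a sequence of $n^{O(1)}$ names in which $y$ occurs $f_y$ times.

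**Fact A** [AMS]. With $O(\log n\cdot\log(1/\eta))$ bits, one can estimate $\sum_yf_y^2$ within a factor $1\pm\frac12$ with probability $1-\eta$.

**Fact B** [BCINWW, Theorem 1]. Replace each name $y$ by a sign $\sigma(y)$, where the signs are uniform and 4-wise independent. The expected maximum absolute value of a prefix sum is at most $23(\sum_yf_y^2)^{1/2}$.

### 2.3 Probabilistic tools

**Fact C** (Janson's inequality, see [JLR]). Keep the elements of a set independently, and let $X$ count the members of a family of subsets that are entirely kept. Then $\Pr[X=0]\le\exp(-\mathbb EX+\Lambda)$, where $\Lambda$ is the sum, over pairs of distinct intersecting members, of the probability that both are kept.

**Fact D** [BHJ, Chapter 10]. Let $(I_\alpha)$ be finitely many indicators with means $\pi_\alpha$. For each $\alpha$, let $(I^\alpha_\beta)_\beta$ be defined on the same space, with the law of $(I_\beta)_\beta$ given $I_\alpha=1$. Then the distance $d_{TV}$ from $(I_\alpha)$ to a vector of independent Poisson variables with means $\pi_\alpha$ is at most
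$$\sum_\alpha\pi_\alpha\Big(\pi_\alpha+\sum_{\beta\ne\alpha}\mathbb E|I_\beta-I_\beta^\alpha|\Big).$$

The next two lemmas are standard. The second follows [EGLNV].

**Lemma 1.** Let $x$ be a uniform sequence of $B$ distinct elements of a finite set, and let $f$ be 1-Lipschitz for the Hamming distance. Then $\Pr[|f(x)-\mathbb Ef|\ge z]\le2e^{-z^2/(8B)}$.

*Proof.* Reveal the entries in order. Exchanging two values alters at most two positions, so the martingale differences are at most 2. Apply Azuma's inequality. ∎

**Lemma 2.** Let $A$ and $A^*$ contain each element of $H$ with probability $q$, respectively $h$-wise independently and fully independently. If $h\ge11q|H|$, then $d_{TV}(A,A^*)\le2^{-h}$.

*Proof.* Put $x=q|H|$, and let $B\subseteq H$ have size $b<h$. By Bonferroni's inequalities, $\Pr[A=B]$ and $\Pr[A^*=B]$ lie between the same two inclusion–exclusion sums, truncated at $h-b-1$ and at $h-b$ further elements. So they differ by at most $q^h\binom{|H|}{h-b}$. Summed over $B$, these differences are at most $(2x)^h/h!$.

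Each random set has size at least $h$ with probability at most $x^h/h!$. Hence $d_{TV}\le(2x)^h/h!\le(2ex/h)^h\le2^{-h}$. ∎

## 3 Zipf graphs with and without a dense subgraph

Let $P(G)$ be the number of paths with three edges. Counting by the middle edge gives $P(G)\le\sum_{uv\in G}d_ud_v$.

**Lemma 3.** If a set of at most $s$ nodes spans $\beta s^2/2$ edges, then it spans at least $(\beta^3s^4-3s^3)/2$ paths with three edges.

*Proof.* Take degrees inside the set, and let $e>0$ be its number of edges. The number of walks of length three is $\sum_{(u,v)}d_ud_v$, summed over ordered edges. By the AM–GM inequality and the convexity of $x\ln x$, this is at least
$$2e\exp\Big(\frac1e\sum_ud_u\ln d_u\Big)\ge2e(2e/s)^2=\beta^3s^4.$$
At most $3s^3$ walks repeat a node, and each path is counted twice. ∎

Now assign the Zipf degrees $d_v$ to the nodes. Let $Q$ be a graph with at most $n$ edges in which each node $v$ has degree at most $d_v$. Let $\mu_Q$ be uniform on the graphs with degrees $(d_v)$ that contain $Q$. Up to names, $\mu_\emptyset=\mu$. We use the switching method [McK].

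**Lemma 4.** Such graphs exist, and for $G\sim\mu_Q$,
$$\mathbb E\sum_{uv\in G\setminus Q}d_ud_v=O(n^2/\log n).$$
Consequently $\mathbb EP(G\setminus Q)=O(n^2/\log n)$, and almost surely $\rho_s(G\setminus Q)=o(1)$.

*Proof.* Call an edge *far* from a node if neither end is equal or adjacent to that node. By (1), all but $O(n)=o(m)$ edges of a Zipf graph are outside $Q$ and far from any four given nodes.

Choose $G$ with degrees $(d_v)$ containing as many edges of $Q$ as possible. Suppose $uv\in Q\setminus G$. Then there are edges $uu',vv'\in G\setminus Q$. Take $xy\in G\setminus Q$ far from $u,v,u',v'$, and replace $uu',vv',xy$ by $uv,u'x,v'y$. The result is simple, has the same degrees, and contains more of $Q$. This is a contradiction, so $Q\subseteq G$.

Next fix $uv\notin Q$. In a graph containing $Q$ and $uv$, there are at least $m$ ordered edges $(x,y)$ outside $Q$ and far from $u$ and $v$. Replacing $uv,xy$ by $ux,vy$ gives another graph containing $Q$, and each graph arises in at most $d_ud_v$ ways. Thus $\Pr[uv\in G]\le d_ud_v/m$, and the expectation is at most $F_2^2/m=O(n^2/\log n)$.

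The last claim follows from Markov's inequality and Lemma 3, since $s^4=\Theta(n^2)$. ∎

**Lemma 5.** If $\delta\le1/4$, there is a positive Zipf graph $G_1$ with $P(G_1)\le(2+o(1))\gamma^3s^4$.

*Proof.* Each degree from 1 to $2\gamma s$ occurs at least $\lfloor2.4/\gamma^2\rfloor\ge1.4/\gamma$ times. So we can choose $s$ nodes with degrees in $[\gamma s+2,2\gamma s]$. Let $Q$ be a regular graph on them, of degree between $\gamma(s-1)$ and $\gamma s+2$. Its edges contribute at most $(2+o(1))\gamma^3s^4$ to $\sum d_ud_v$. By Lemma 4, in some Zipf graph containing $Q$ the other edges contribute $o(s^4)$. ∎

## 4 Detection in logarithmic space

We sample nodes so that a set of size $s$ keeps about $t$ of them. Most edges between sampled nodes have an end of small degree, and we cannot afford to store them. We therefore store an edge only when both its ends are already known to have large degree. This knowledge comes early enough that few edges of any set of size $s$ are lost.

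In this section $s$ is arbitrary, except in Theorem 2.

**Theorem 1.** Fix $\varepsilon>0$. Let $\log^3n\le s\le n$, $K\ge2$ and $0<\eta\le1/3$. There is a one-pass algorithm using
$$O_\varepsilon\big(K\log^4K\cdot\log n\cdot\log(1/\eta)\big)$$
bits which, on every graph with $\kappa_s(G)\le K$, estimates $\rho_s(G)$ within $\pm\varepsilon$ with probability at least $1-\eta$.

**Theorem 2.** Fix $0<\varepsilon<\gamma$, and let $s=\lfloor\delta\sqrt n\rfloor+1$ and $0<\eta\le1/3$. There is a one-pass algorithm using $O(\log n\cdot\log(1/\eta))$ bits such that:

- every positive graph is accepted with probability at least $1-\eta$;
- every Zipf graph with $\rho_s\le\gamma-\varepsilon$ is rejected with probability at least $1-\eta$.

In particular, a graph drawn from $\mu$ is rejected with probability at least $1-\eta-o(1)$.

For Theorem 1 it suffices to obtain error $O(\varepsilon)$, with an absolute constant. We may assume that $1/\varepsilon\ge10$ is an integer and that $K\le n^2$. Set
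$$D=\lceil\varepsilon s\rceil,\quad L=K/\varepsilon^2,\quad H=\{v:d_v\ge D\},\quad w(v)=\min(1,d_v^2/D^2).$$
Write $w(A)=\sum_{v\in A}w(v)$. The bound $\kappa_s\le K$ gives
$$|H|\le w(V)\le Ks^3/D^2\le Ls,\qquad e(H)\le\sum_{v\in H}d_v\le Ks^3/D\le Ls^2.\tag2$$

Let $t=O_\varepsilon(\log^2K)$ be given by Lemma 8 below; note that $t\le s$. Let $q$ be the least multiple of $2^{-J}$ that is at least $t/s$, so that $t\le qs\le t+1$. The procedure Watch of Section 4.1 *confirms* nodes of large degree as the stream is read.

> **Algorithm Estimate.**
> 1. Choose a hash function defining a set $A$ that contains each node with probability $q$, $\lceil22Lt\rceil$-wise independently.
> 2. Run Watch$(A,W,1/(100W))$ with $W=200Lt$.
> 3. Store each edge whose two ends are confirmed when it arrives, up to $400Lt^2$ edges.
> 4. Output $\rho_t(M)$, where $M$ is the stored graph.

### 4.1 Confirming nodes of large degree early

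The first lemma adapts the routine HH1 of the heavy-hitter algorithm BPTree [BCINWW]. We include a proof because we need the answer before a deadline.

**Lemma 6.** There are an absolute constant $c_0\in(0,1)$ and a procedure using $O(\log n)$ bits that reads a sequence of names and outputs at most one name, with the following property. Suppose that $x$ occurs at least $D\ge4J$ times and $\sum_{y\ne x}f_y^2\le c_0D^2$. Then, with probability at least $3/4$, the procedure outputs $x$ no later than its $D$-th occurrence.

*Proof.* Choose a uniform nonzero $\alpha\in\mathbb F_{2^J}$ and, independently, 4-wise independent signs $\sigma$. The procedure learns the bits of $\alpha x$ in $J$ rounds. Let $D_j=\lceil(3/4)^jD/12\rceil$.

Round $j$ starts two counters at zero, indexed by 0 and 1. It ignores a name $y$ unless $\alpha y$ begins with the $j-1$ bits already learned. Otherwise it adds $\sigma(y)$ to the counter indexed by bit $j$ of $\alpha y$. The first counter to reach absolute value $D_j$ gives the next bit and ends the round. After round $J$, the procedure divides the learned element by $\alpha$ and outputs the result.

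Let $Y_{j,b}$ be the set of $y\ne x$ such that $\alpha y$ agrees with $\alpha x$ on the first $j-1$ bits and has bit $j$ equal to $b$. Since $\alpha(y-x)$ is uniform and nonzero, $\Pr[y\in Y_{j,b}]\le2^{1-j}$.

Let $N_{j,b}$ be the largest absolute sum of the signs of names in $Y_{j,b}$ over an interval of the sequence. Fact B, applied for fixed $\alpha$, and Jensen's inequality give
$$\mathbb EN_{j,b}\le46\sqrt{c_0}\,2^{(1-j)/2}D.$$
Since $4/(3\sqrt2)<1$, Markov's inequality gives $\sum_{j,b}\Pr[N_{j,b}\ge D_j]=O(\sqrt{c_0})$. This is at most $1/4$ for small $c_0$.

Suppose that $N_{j,b}<D_j$ for all $j,b$, and that the first $j-1$ bits are correct. In round $j$ the wrong counter never reaches absolute value $D_j$, while the right one does so within $2D_j$ occurrences of $x$. By induction all bits are correct. The rounds use at most $\sum_j2D_j\le D/2+2J\le D$ occurrences of $x$. ∎

**Lemma 7.** Given a membership test for $A$, a bound $1\le W\le n^{O(1)}$ and $0<\theta\le1/2$, there is a procedure Watch$(A,W,\theta)$ using $O(W\log(1/\theta)\log n)$ bits such that:

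1. only nodes of $A\cap H$ are ever confirmed;
2. if $w(A)\le W$, then each $x\in A$ of degree at least $2D$ is confirmed by its $2D$-th edge with probability at least $1-\theta$.

*Proof.* Hash the names pairwise independently into $B$ buckets, where $B$ is the least power of two above $4W/c_0$. Run Lemma 6 in each bucket, on the edge ends that lie in $A$ and fall in that bucket. When a bucket outputs a node of $A$, count the subsequent edges at that node, and confirm it when the count reaches $D$. Property 1 is immediate.

Fix $x$ as in property 2. By Markov's inequality, with probability at least $3/4$ the other nodes of $A$ in its bucket have total weight less than $c_0$. They then all have degree less than $D$, and their squared degrees sum to less than $c_0D^2$. So $x$ is confirmed in time with probability at least $9/16$. Run $\lceil\log_2(1/\theta)\rceil$ independent copies. ∎

### 4.2 Density in a sample of nodes

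**Lemma 8.** Let $r=1/\varepsilon\ge10$ be an integer and let $L\ge3$. There is an integer $t=O_\varepsilon(\log^2L)$ with the following property. Let $\Gamma$ have at most $Ls$ nodes, and let $A$ contain each node independently with probability $q$, where $t\le qs\le t+1$. Then, with probability at least $0.99$,
$$|\rho_t(\Gamma[A])-\rho_s(\Gamma)|=O(\varepsilon).$$

*Proof.* Take $t$ to be a multiple of $r$ close to $C_\varepsilon\log^2L$, with $C_\varepsilon$ large. Add isolated nodes until $\Gamma$ has $\lfloor Ls\rfloor$ nodes. With probability $1-e^{-\Omega(t)}$ we have $t\le|A|\le4Lt$.

*A fixed set.* A set $S$ with $|S|>(1+\varepsilon)s$ is *faithful* if $|S\cap A|>t$. Any other set is faithful if
$$\big||S\cap A|-q|S|\big|\le\varepsilon t\quad\text{and}\quad|e(S\cap A)-q^2e(S)|\le4\varepsilon t^2.$$
A fixed set is unfaithful with probability at most $4e^{-\Omega(\varepsilon^2t)}$. For the sizes, this is Chernoff's bound. Given $|S\cap A|=j$ with $|j-q|S||\le\varepsilon t$, the set $S\cap A$ is a uniform $j$-subset of $S$ and $j\le2t$. The conditional mean of $e(S\cap A)$ is then within $3\varepsilon t^2$ of $q^2e(S)$, and Lemma 1 applies to $e(S\cap A)/(2t)$.

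If a set attaining $\rho_s(\Gamma)$ is faithful, deleting at most $3\varepsilon t$ nodes from its sample shows that $\rho_t(\Gamma[A])\ge\rho_s(\Gamma)-O(\varepsilon)$. For the converse, we show that some nearly densest subset of $A$ has a short description.

*Codes.* Let $u=\lceil\varepsilon^{-2}\ln(8Lt)\rceil$. For a sequence $U$ of $u$ nodes, let $f_U(v)$ be the fraction of its entries adjacent to $v$. The *$U$-order* lists all nodes of $\Gamma$ by decreasing $f_U$, with ties broken by name.

A *code* is a sequence $\phi=(U_1,z_1,\dots,U_r,z_r)$ of $\ell=r(u+1)$ nodes. Let $S(\phi)$ be the union, over $i$, of the initial segment of the $U_i$-order ending at $z_i$.

Assume $t\le|A|\le4Lt$, and let $T_0$ be a densest $t$-subset of $A$. We claim that some code with all entries in $A$ satisfies
$$|S(\phi)\cap A|=t,\qquad e(S(\phi)\cap A)\ge e(T_0)-3\varepsilon t^2.\tag3$$
We construct sets $Z_i\subseteq T_i\subseteq A$ with $|Z_i|=i\varepsilon t$ and $|T_i|=t$, starting from $Z_0=\emptyset$. Write $d(v,T)$ for the number of neighbours of $v$ in $T$. Step $i$ is as follows.

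- Choose $U_i\in T_{i-1}^u$ with $|tf_{U_i}(v)-d(v,T_{i-1})|\le\varepsilon t$ for all $v\in A$. It exists by Hoeffding's inequality, since $2|A|e^{-2\varepsilon^2u}<1$.
- Let $B_i$ be the first $\varepsilon t$ nodes of $A\setminus Z_{i-1}$ in the $U_i$-order, and let $z_i$ be the last of them.
- Choose $C_i\subseteq T_{i-1}\setminus Z_{i-1}$ of size $\varepsilon t$ containing $B_i\cap T_{i-1}$.
- Put $T^-=T_{i-1}\setminus C_i$, $T_i=T^-\cup B_i$ and $Z_i=Z_{i-1}\cup B_i$.

By the choice of $B_i$ we have $\sum_{B_i}f_{U_i}\ge\sum_{C_i}f_{U_i}$. Therefore
$$\begin{aligned}e(T_i)-e(T_{i-1})&\ge\sum_{v\in B_i}d(v,T^-)-\sum_{v\in C_i}d(v,T_{i-1})\\&\ge\sum_{v\in B_i}\big(tf_{U_i}(v)-2\varepsilon t\big)-\sum_{v\in C_i}\big(tf_{U_i}(v)+\varepsilon t\big)\ \ge\ -3\varepsilon^2t^2.\end{aligned}$$
The $i$-th initial segment meets $A$ in a set between $B_i$ and $Z_i$. Hence $S(\phi)\cap A=Z_r=T_r$, which proves (3).

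*Union bound.* Let $S'(\phi)$ be $S(\phi)$ without the entries of $\phi$. Its faithfulness is independent of the event that these entries lie in $A$. The probabilities of the latter events sum to at most $(2Lt+\ell)^\ell$, since each entry either repeats an earlier one or is a new node and contributes a factor $q$.

So the probability that some code with entries in $A$ has $S'(\phi)$ unfaithful is at most
$$4(2Lt+\ell)^\ell e^{-\Omega(\varepsilon^2t)}=\exp\big(O_\varepsilon(\log^2(Lt))-\Omega(\varepsilon^2t)\big).$$
For large $C_\varepsilon$, all the failure probabilities sum to at most $0.01$, and $\ell\le\varepsilon t$.

When nothing fails, take the code in (3) and let $S'=S'(\phi)$. This set is faithful and $|S'\cap A|\le t$, so $|S'|\le(1+\varepsilon)s$. Thus
$$e(T_0)\le e(S'\cap A)+\ell t+3\varepsilon t^2\le q^2e(S')+8\varepsilon t^2\le\big(\rho_s(\Gamma)+O(\varepsilon)\big)t^2/2.\qquad∎$$

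### 4.3 Analysis of the algorithm

*Proof of Theorem 1.* Call an edge *late* if each of its ends has at least $2D$ earlier edges in the stream. The late edges form a graph $G'$ on $H$ that does not depend on the algorithm's coins. A set of at most $s$ nodes contains at most $2Ds$ edges that are not late. Hence
$$\rho_s(G)-O(\varepsilon)\le\rho_s(G')\le\rho_s(G[H])\le\rho_s(G).\tag4$$

By (2), $\mathbb Ew(A)\le2Lt$ and $\mathbb Ee(A\cap H)\le4Lt^2$. So with probability at least $0.98$ we have $|A\cap H|\le w(A)\le W$ and $e(A\cap H)\le400Lt^2$. For such an $A$, Lemma 7 and a union bound show that, with probability at least $0.99$, all nodes of $A$ of degree at least $2D$ are confirmed in time. Then
$$G'[A\cap H]\subseteq M\subseteq G[A\cap H].\tag5$$

Apply Lemma 8 to both $G'$ and $G[H]$. Its conclusions depend only on $A\cap H$, and $q|H|\le2Lt$. By Lemma 2, limited independence therefore costs at most $0.01$ in probability. Together with (4) and (5), this gives $|\rho_t(M)-\rho_s(G)|=O(\varepsilon)$ with probability at least $0.94$.

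On every input, the hash function, Watch and $M$ together use $O(Lt^2\log n)$ bits. Enumerating sets of at most $t$ stored nodes fits in the same space. Finally, take the median of $O(\log(1/\eta))$ independent copies. ∎

*Proof of Theorem 2.* Run two algorithms in parallel, each with failure probability $\eta/2$. Fact A, applied to the edge ends, gives an estimate $\hat F$ of $F_2$. Theorem 1, with accuracy $\varepsilon/3$ and $K=\max(2,4/\delta^3)$, gives an estimate $\hat\rho$. Accept if $\hat F>2n^{3/2}$ or $\hat\rho>\gamma-\varepsilon/2$.

A graph with $F_2>4n^{3/2}$ is accepted by the first test. Any other graph has $\kappa_s\le K$, so if it is positive it is accepted by the second test. A Zipf graph with $\rho_s\le\gamma-\varepsilon$ triggers neither test, by (1). The claim about $\mu$ follows from Lemma 4 with $Q=\emptyset$. ∎

## 5 The optimal size of the Reservoir

Again $s=\lfloor\delta\sqrt n\rfloor+1$. Ignoring rounding, write the size of the Reservoir as
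$$k=\lambda m/s^{4/3}=\Theta\big(\lambda\,\delta^{-4/3}n^{1/3}\log n\big).$$

> **Algorithm Path.** Keep a Reservoir of size $k$. Accept if it contains a path with three edges.

**Theorem 3.** Fix $\lambda>0$.

1. Path accepts every positive graph with at most $m$ edges with probability at least $1-e^{-\gamma^3\lambda^3/2}-o(1)$. It rejects $G\sim\mu$ with probability $1-O(\lambda^3/\log n)$.
2. Let $\delta\le1/4$. Suppose an algorithm sees only the Reservoir and rejects $G\sim\mu$ with probability at least $1-\eta$. Then it rejects some positive Zipf graph with probability at least $(1-\eta)e^{-2\gamma^3\lambda^3}-o(1)$.

Thus, for fixed $\delta\le1/4$ and $\eta\le1/3$, the optimal size is
$$\Theta\Big(\frac{\ln^{1/3}(1/\eta)}{\gamma\,\delta^{4/3}}\;n^{1/3}\log n\Big),$$
with absolute constants. A Reservoir can be subsampled, and $\lambda$ can tend to infinity slowly in part 1. So error $o(1)$ is achievable exactly when $k/(n^{1/3}\log n)\to\infty$.

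Let $G_p$ be obtained by keeping each edge of $G$ independently with probability $p$. We couple it with the Reservoir by ordering the edges at random. The Reservoir consists of the first $k$ edges. The graph $G_p$ consists of the first $k'$ edges, where $k'\sim\mathrm{Bin}(|E|,p)$ is independent of the order.

### 5.1 Analysis of Path

*Proof of part 1.* Let $G$ be positive and let $p=(1-n^{-1/10})k/m$. By Chebyshev's inequality, almost surely $k'\le k$, so the Reservoir contains $G_p$.

By Lemma 3, a $\gamma$-clique of size $s$ contains at least $(\gamma^3/2-o(1))s^4$ paths with three edges. The expected number of these in $G_p$ is at least $\gamma^3\lambda^3/2-o(1)$. Among them, $O(s^6)$ pairs share one edge and $O(s^5)$ pairs share two edges. So $\Lambda=O(p^5s^6+p^4s^5)=o(1)$, and Fact C gives the first claim.

For $G\sim\mu$, the expected number of such paths in the Reservoir is at most $(k/m)^3\,\mathbb EP(G)$. By Lemma 4 this is $O(\lambda^3/\log n)$. ∎

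### 5.2 The distribution of a small Reservoir

We show that, up to names, the Reservoir of a Zipf graph depends essentially on $P(G)$ alone. Let $X$, $Y$ and $Z$ count the components of the Reservoir that are, respectively, paths with two edges, stars with three edges, and paths with three edges.

**Lemma 9.** Fix $\lambda$ and let $p=k/m$. The following hold uniformly over Zipf graphs $G$. Almost surely, all other components of the Reservoir are single edges. Moreover, $(X,Y,Z)$ is at distance $d_{TV}=o(1)$ from three independent Poisson variables with means
$$p^2\sum_v\binom{d_v}2,\qquad p^3\sum_v\binom{d_v}3,\qquad p^3P(G).$$

*Proof.* Let $a=p\sqrt n=O(n^{-1/6})$ and $\nu=p^2F_2=O(n^{1/6})$.

*Passing to $G_p$.* The Reservoir and $G_p$ have the same components with at least two edges, unless one of the $|k-k'|$ extra edges touches another of the first $\max(k,k')$ edges. Two given positions hold touching edges with probability $O(F_2/m^2)$. Also $\mathbb E[|k-k'|\max(k,k')]=O(k^{3/2})$. The exception therefore has probability
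$$O(k^{3/2}F_2/m^2)=O(1/\sqrt{\log n}),$$
and we may work with $G_p$.

*Other components.* A connected subgraph with $j\in\{2,3,4\}$ edges can be grown from a two-edge path. So there are $O(F_2n^{(j-2)/2})$ of them in $G$, and $O(\nu a^{j-2})$ in $G_p$ in expectation. For $j=4$ this is $o(1)$. The expected number of triangles is at most $p^3F_2=o(1)$. This proves the first claim.

*Poisson approximation.* For each subtree $T$ of $G$ with two or three edges, let $I_T$ indicate that $T$ is a component of $G_p$. At most $4\sqrt n$ edges touch $T$, so
$$\pi_T=\mathbb EI_T=p^{e(T)}(1-O(a)),\qquad\sum_T\pi_T=O(\nu).$$
To condition on $I_T=1$, delete from $G_p$ all edges touching the nodes of $T$, and then insert $T$.

Suppose this changes $I_{T'}$ for some $T'\ne T$. Then $T'\subseteq G_p$, and $T'$ either meets $T$ or is joined to it by an edge of $G_p$. In both cases $T'$ lies in a connected subgraph of $G_p$ that has two to four edges and contains a node of $T$. The expected number of these subgraphs is $O(a^2)$, and each contains $O(1)$ trees.

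The bound in Fact D is thus $O(\nu(p^2+a^2))=o(1)$. Summing the $I_T$ by type shows that $(X,Y,Z)$ is close to three independent Poisson variables. Their means are $O(\nu)$ and are within a factor $1-O(a)$ of the stated ones.

Finally, comparison with the Hellinger distance gives $d_{TV}(\mathrm{Po}(x),\mathrm{Po}(x'))\le|\sqrt x-\sqrt{x'}|$. So correcting the means costs $O(a\sqrt\nu)=o(1)$. ∎

*Proof of part 2.* Name the nodes uniformly at random. Averaged over the names, the probability of rejection depends only on the isomorphism type of the Reservoir. Since $k$ is fixed, this type is almost surely determined by $(X,Y,Z)$. Write the probability of rejection as $g(X,Y,Z)\in[0,1]$, with $g=0$ on impossible triples.

Let $X^*,Y^*$ be the first two Poisson variables of Lemma 9. Their law is the same for all Zipf graphs. For $G\sim\mu$ we have $\mathbb E[p^3P(G)]=o(1)$, so
$$\mathbb Eg(X^*,Y^*,0)\ge1-\eta-o(1).$$
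For the graph $G_1$ of Lemma 5, the third Poisson variable vanishes with probability at least $e^{-2\gamma^3\lambda^3}-o(1)$, independently of $X^*$ and $Y^*$. Hence $G_1$ is rejected with probability at least $(1-\eta)e^{-2\gamma^3\lambda^3}-o(1)$. Some fixed naming of $G_1$ attains this bound. ∎

## 6 Space lower bounds

An algorithm with $b$ bits has $2^b$ states. Its transitions may depend on the current edge, on the position in the stream, and on fresh coins.

The bound $\Omega(\sqrt n)$ stated in [MR] for the exact worst-case problem does not conflict with Theorem 2. The reduction used there turns $q$-party disjointness of length $N$ into a graph with $n=Nq$ nodes. It gives $\Omega(N/q)=\Omega(n/q^2)$, which is a constant when the clique has $q=\delta\sqrt n$ nodes.

For the one-sided stochastic problem, we start from a typical negative stream and rewrite it, block by block, without the algorithm noticing. The idea of comparing transition probabilities up to a small error goes back to Rabin [Ra].

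**Theorem 4.** Let $\gamma<1$ and $\delta\le1/4$. A one-sided stochastic algorithm with error $1/3$ uses at least $\frac14\log_2n-O(\log\log n)$ bits. If it is deterministic, it uses $\Omega(\sqrt n)$ bits.

*Proof.* Every degree from 1 to $\sqrt{cn}$ occurs in a Zipf graph, so there are nodes $v_1,\dots,v_s$ of degree at least $s$. Begin the stream with $s$ blocks. Block $i$ lists the edges from $v_i$ to nodes outside $\{v_1,\dots,v_i\}$, and its length $B_i$ satisfies $s-i<B_i\le\sqrt n$. The remaining edges come last.

Rename the nodes of this stream by a uniform permutation $\pi$. By averaging over $\mu$, fix a graph that is rejected with probability at least $2/3$ over $\pi$ and the coins.

Condition on $\pi(v_1),\dots,\pi(v_i)$. Let $\Omega_i$ be the set of sequences of $B_i$ distinct names other than these. Block $i$ is described by its sequence of neighbours $x_i$, which is uniform in $\Omega_i$. Fix a sequence of $B_i$ distinct nodes outside $\{v_1,\dots,v_i\}$ that begins with $v_{i+1},\dots,v_s$. Its image $y_i$ under $\pi$ is also uniform in $\Omega_i$.

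Each $x\in\Omega_i$, read as block $i$, defines a transition matrix on the states. Round its entries down to multiples of $1/(10s2^b)$. This divides $\Omega_i$ into at most $N=(10s2^b+1)^{4^b}$ classes. Call a class *small* if its measure is less than $1/(Nn)$. The probability that $x_i$ lies in a small class is at most $1/n$.

Put $z=(8\sqrt n\ln(2Nn))^{1/2}$. Let $f$ be the Hamming distance to a class that is not small. Since $\Pr[f=0]\ge1/(Nn)$, Lemma 1 gives $\mathbb Ef\le z$. A second application gives $\Pr[f\ge2z]\le1/(Nn)$. So with probability at least $1-1/n$, the sequence $y_i$ is within distance $2z$ of *every* class that is not small.

With probability $1-o(1)$ over $\pi$, therefore, for every $i$ there is an $x_i'$ in the class of $x_i$ within distance $2z$ of $y_i$. Fix such a $\pi$ for which the rejection probability is at least $0.6$, and replace every $x_i$ by $x_i'$.

The new stream is a simple graph with $m$ edges. Each replacement changes the distribution of the final state by at most $1/(10s)$, so the new graph is rejected with probability at least $1/2$. It is therefore not positive. Yet at most $2zs$ edges are missing among $\pi(v_1),\dots,\pi(v_s)$. Hence $2zs\ge(1-\gamma)\binom s2$, and so $\ln N=\Omega(\sqrt n)$. This means $4^b(b+\log n)=\Omega(\sqrt n)$, which is the first bound.

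For a deterministic algorithm, take as classes the $N=4^b$ sets of blocks that lead from one given state to another. These classes may overlap, but both union bounds remain valid. Choose $x_i'$ in the class given by the actual states before and after block $i$. The final state is unchanged, and $\ln N=\Omega(\sqrt n)$ gives the second bound. ∎

The dependence on $K$ in Theorem 1 is also nearly optimal. The proof is a blow-up of the triangle reduction of [BKS].

**Proposition 1.** Let $3\mid s$ and $2\le K\le(n/s)^2$. Estimating $\rho_s$ within $\pm1/13$, with probability $2/3$, on graphs with $\kappa_s\le K$ requires $\Omega(K)$ bits.

*Proof.* Let $r=\lfloor\sqrt K\rfloor$. In the Index problem, Alice has an $r\times r$ bit matrix and Bob must find its entry $(i,j)$. This needs $\Omega(r^2)$ bits of one-way communication [KNR].

Take disjoint sets $X_1,\dots,X_r,Y_1,\dots,Y_r,Z$ of size $s/3$. Alice joins $X_a$ completely to $Y_b$ whenever entry $(a,b)$ is 1. Bob joins $Z$ completely to $X_i\cup Y_j$. Then $\kappa_s\le2(r^2+2)/9\le K$. If entry $(i,j)$ is 1, then $\rho_s\ge2/3$. Otherwise the graph has no triangle, and $\rho_s\le1/2$ by Mantel's theorem. ∎

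## 7 Reconstructing the dense subgraph

To output a set, we watch all the nodes and sample the edges between confirmed nodes. The sampling is analysed as in [MTVV, EHW]. We keep the notation of Section 4.

> **Algorithm Reconstruct.** Run Watch$(V,Ls,\varepsilon^2)$. Keep each edge that arrives with both ends confirmed with probability $p=9\ln(eL)/(\varepsilon^2s)$, up to $2pLs^2$ edges. Output a set $\hat S$ of at most $s$ confirmed nodes that spans the most kept edges.

**Theorem 5.** Under the assumptions of Theorem 1, one pass and $O_\varepsilon(Ks\log K\log n)$ bits suffice to output a set $\hat S$ of at most $s$ nodes such that $2e(\hat S)/s^2\ge\rho_s(G)-\varepsilon$ with probability at least $1-\varepsilon$.

*Proof.* Let $S^*$ attain $\rho_s(G)$, and let $M\subseteq G[H]$ be the graph of edges that arrive with both ends confirmed. By Lemma 7 and Markov's inequality, with probability at least $1-\varepsilon$, at most $\varepsilon s$ nodes of $S^*$ have degree at least $2D$ and are not confirmed in time. Then $e_M(S^*)\ge e(S^*)-2Ds-\varepsilon s^2$.

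Condition on $M$. By (2) and Chernoff's bound, almost surely the cap is not reached. There are at most $(eL)^s$ sets $S\subseteq H$ of size at most $s$. For each, the number of kept edges is within $\varepsilon ps^2$ of $pe_M(S)$, except with probability $2e^{-\varepsilon^2ps^2/3}=2(eL)^{-3s}$. Hence almost surely $e(\hat S)\ge e_M(S^*)-2\varepsilon s^2$. Rescale $\varepsilon$. ∎

For Zipf graphs and $s=\lfloor\delta\sqrt n\rfloor+1$, the space is $O(\sqrt n\log n)$ bits, which is the order of the output length. The final step is an exhaustive search, so it is much slower than the 2-core computation of [MR].

**Corollary 1.** Let $Q$ be as in Section 3, with node set $S$ of size $s=\lfloor\delta\sqrt n\rfloor+1$ and minimum degree at least $\gamma s/2$. For $G\sim\mu_Q$, we have $|\hat S\triangle S|\le8\varepsilon s/\gamma$ with probability at least $1-\varepsilon-o(1)$.

*Proof.* By Lemma 4, almost surely every set of at most $s$ nodes spans $o(s^2)$ edges outside $Q$. So by Theorem 5, $\hat S$ misses at most $\varepsilon s^2$ edges of $Q$. It misses at least $|S\setminus\hat S|\,\gamma s/4$ of them, and $|\hat S\setminus S|\le|S\setminus\hat S|$. ∎

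## 8 Dynamic graphs

Consider sliding windows as in [MR], each defining a simple graph, with at most $r$ windows open at a time. Run one copy of the algorithm of Theorem 2 per open window, with error $\eta/T$. A union bound gives the following, with no assumption on how the graph evolves.

**Corollary 2.** Over $T$ windows, $O(r\log n\cdot\log(T/\eta))$ bits suffice, with probability at least $1-\eta$, to accept all positive windows and reject all Zipf windows with $\rho_s\le\gamma-\varepsilon$.
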